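# Beyond Loop Detection: Exact Answers for Finitary Co-inductive Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop detection closes a co-inductive loop by unification, so its answers are rational and may differ from what the infinite derivation computes. For resolution without the occurs check, we give an algorithm that takes a regular tree of clauses and computes the exact limit of its derivations, rational or not. The algorithm returns a limit precisely when the tree is solvable and *finitary*: each clause body unifies with the limits of its sub-derivations by binding finitely many variables. Productivity is then decidable. We also study finite co-inductive invariants made of atoms with finitely many variables. Those formed by the limits of sub-derivations always consist of algebraic trees, whereas some goal has invariants but no computable one.

## 1 Introduction

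A non-terminating derivation of a logic program may build an infinite term. Such a derivation is called productive, and the term is said to be computed at infinity [18, ch. 4]. Co-inductive logic programming tries to obtain such answers in finite time.

Its standard tool is loop detection, which unifies a sub-goal with one of its ancestors [21, 1]. Li [17] added this rule to structural resolution and proved the result sound. That work was meant as a step towards two aims: deciding productivity, and reasoning about terms that loop detection cannot reach. Later work treats the two aims separately. Productivity can be certified by loop detection for regular answers of observationally productive programs without existential variables [14]. Irrational answers can be verified once a suitable invariant is supplied [2], but the search for invariants, posed as a problem in [15], relies on heuristics [16].

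In this paper we treat both aims together. We record a loop without unifying its two ends, and then solve the infinite system of equations that its unfolding generates. As in [17], unification is over rational terms, with no occurs check. There are three main results.

1. If the sub-derivations of a fair derivation have finitely many limits up to renaming, each with finitely many variables, then these limits are *algebraic*, that is, definable by first-order recursion (Theorem 1). We call such a set of limits a *principal invariant*.
2. One algorithm, applied to a regular tree of clauses, reports failure exactly when no fair derivation follows the tree, and returns the exact limit exactly when the tree is solvable and finitary (Theorem 2). On other inputs it does not halt. Productivity can be decided from its output. The program may have existential variables and branching co-recursion, and need not be observationally productive. Every regular tree with a principal invariant is finitary.
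3. Some goal has finite invariants made of atoms with finitely many variables, but each of them contains a non-computable term (Theorem 3). So no effective notation for infinite terms covers all such invariants, although first-order recursion covers the principal ones.

Section 2 fixes the terminology. Section 3 presents the semantics and proves Theorems 1 and 2. Section 4 proves Theorem 3 and shows that the occurs check cannot be added to Theorem 2. Section 5 discusses related work.

## 2 Preliminaries

Terms are finite or infinite trees over variables and a finite signature with a constant. Atoms are treated as terms, and $t|_u$ is the sub-term of $t$ at position $u$. Program clauses and initial goals are finite. A substitution may move infinitely many variables; those it moves form its *domain*. We write $\mathrm{gfp}(T'_P)$ for the greatest complete Herbrand model of a program $P$.

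A *derivation* is a sequence of SLD steps with most general unifiers over rational terms. In structural resolution, each such step is a rewriting reduction, preceded where necessary by a substitution reduction with the same clause [17]. A derivation is *fair* if every atom that appears in it is eventually resolved.

**Definition 1 (Algebraic Term).** A *scheme* has finitely many new symbols $F$, each with one equation
$$F(x_1,\dots,x_n)=f(t_1,\dots,t_m).$$
Here $f$ is in the signature, and the $t_j$ are finite terms over the signature, the new symbols and $x_1,\dots,x_n$. A scheme has a unique solution in trees [4]. The values of finite terms over a scheme are called *algebraic*.

Let $\mathrm{Lang}(t)$ be the set of words $uf$ such that $t$ has the symbol or variable $f$ at position $u$. We use two published results about deterministic pushdown automata (DPDAs).

- **(F1)** A term $t$ with finitely many variables is algebraic if and only if a DPDA accepts $\mathrm{Lang}(t)$. Both translations are effective, and DPDA equivalence reduces to equality of ground algebraic terms [3], [4, Sec. 5].
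- **(F2)** It is decidable whether two DPDAs accept the same language [20].

**Definition 2 (Skeleton).** We represent a goal $\leftarrow A_1,\dots,A_m$ with variables $\vec X$ by the extra clause $\mathit{ans}(\vec X)\leftarrow A_1,\dots,A_m$. A *skeleton* for the goal is a tree with this clause at the root $\varepsilon$ and program clauses at the other nodes. A node $v$ whose clause has $m$ body atoms has children $v1,\dots,vm$.

We rename the clauses apart and write the clause at $v$ as $H^v\leftarrow B_1^v,\dots,B_m^v$. The set $E_v$ consists of the equations $B_i^w=H^{wi}$ for all $w$ at or below $v$. The skeleton is *solvable* if $E_\varepsilon$ has a solution. It is *regular* if it is the unfolding of a finite graph, whose vertices we call *states*.

An *occurrence* $t^v$ is a node $v$ paired with a sub-term $t$ of its clause. It is *rigid* if $t$ is not a variable. We well-order the occurrences as follows. Rigid occurrences precede variables. Within each kind we compare nodes by length and then lexicographically, and finally compare sub-terms in some fixed order. For nodes $v,v'$ of the same state, the *translation* $t^{vu}\mapsto t^{v'u}$ preserves this order.

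The *closure* of a set $E$ of equations between occurrences is the least equivalence containing $E$ which, whenever it relates $f(o_1,\dots,o_n)$ and $f(o'_1,\dots,o'_n)$, relates each $o_i$ and $o'_i$. A *clash* is a related pair of rigid occurrences with different top symbols. Every pair in the closure of $E$ lies in the closure of a finite subset of $E$. The following lemma is standard [12, 4].

**Lemma 1 (Unification).** *Every solution of $E$ gives the same value to related occurrences, and $E$ is solvable if and only if its closure has no clash. In that case define $o\mu$ from the least member of the class of $o$:*
$$o\mu=\begin{cases}x&\text{if that member is the variable }x,\\ f(o_1\mu,\dots,o_n\mu)&\text{if that member is }f(o_1,\dots,o_n).\end{cases}$$
*Then $\mu$ is a solution, and $\mu\gamma=\gamma$ for every solution $\gamma$.*

*Proof.* Equality of values under a solution has the closure properties. This gives the first claim and excludes clashes. If there is no clash, the rigid members of a class have the same symbol and related arguments. So $o\mu$ is the result of applying $\mu$ to the variables of $o$, and $\mu$ solves $E$. Finally, $o\mu\gamma$ and $o\gamma$ agree to every depth, by induction on the depth. ∎

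A variable is fixed by $\mu$ exactly when it is least in its class. The same construction, applied to sub-terms, gives any solvable set of equations between infinite terms a most general unifier that involves only its own variables.

**Definition 3 (Limit).** In a solvable skeleton, let $\mu_v$ be the solution of $E_v$ given by Lemma 1. The *limit at $v$* is $L_v=H^v\mu_v$. The *limit of the skeleton* is $L=L_\varepsilon$.

A derivation *follows* a skeleton if it resolves each atom with the clause that the skeleton assigns to it. Every fair derivation follows exactly one skeleton.

**Lemma 2 (Computation at Infinity).** *A skeleton is solvable if and only if some fair derivation follows it. For any such derivation and any $k$, the successive instances of $\mathit{ans}(\vec X)$ eventually agree with $L$ to depth $k$, up to renaming. All ground instances of the goal atoms under $\mu_\varepsilon$ lie in $\mathrm{gfp}(T'_P)$.*

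*Proof.* Finitely many steps can be performed exactly when their equations are solvable, and they then compute a most general unifier of those equations. A fair derivation eventually uses every equation, and a clash needs only finitely many. This proves the first claim, using breadth-first selection for existence.

The top $k$ levels of $L$ are obtained by passing from finitely many occurrences to the least members of their classes. Every sufficiently large finite subset of $E_\varepsilon$ gives the same least members, and hence the same top levels.

For the last claim, follow $\mu_\varepsilon$ by any grounding substitution. The heads at the non-root nodes then form a set $I\subseteq T'_P(I)$. ∎

We call a fair derivation *productive* if its limit is infinite. Lloyd [18] also requires the limit to be ground. We shall test both properties.

## 3 Structural Resolution with Loop Linking

### 3.1 Declarative Semantics

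**Definition 4 (Invariant).** An *invariant* is a finite set $I$ of possibly infinite atoms, each with finitely many variables, such that every member is the head of a clause instance whose body atoms are instances of members of $I$. It is an invariant *for the goal* if it contains an $\mathit{ans}$ atom. It is *principal* if, up to renaming, it is the set of all limits $L_v$ of a solvable skeleton.

The ground instances of an invariant lie in the greatest model. Loop detection corresponds to invariants with no variables [5].

In any solvable skeleton, $B_i^v\mu_v=H^{vi}\mu_v=L_{vi}\mu_v$. So the limits form an invariant as soon as there are finitely many of them up to renaming, each with finitely many variables. The same identity shows that $\mu_v$ solves
$$B_1^v=L_{v1},\quad\dots,\quad B_m^v=L_{vm}.\tag{$*$}$$

**Definition 5 (Finitary Skeleton).** A node $v$ of a solvable skeleton is *finitary* if $(*)$ has a unifier with finite domain. The skeleton is finitary if all its nodes are.

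A skeleton with a principal invariant is finitary, since $(*)$ then has finitely many variables. The converse fails. The clause $\mathit{copy}([X|U],[X|V])\leftarrow\mathit{copy}(U,V)$ generates a limit with infinitely many variables, but solving $(*)$ binds only $U$ and $V$.

Let $\mu'_v$ be the union of $\mu_{v1},\dots,\mu_{vm}$, which involve disjoint sets of variables. It fixes all variables of $(*)$. Lemma 1 gives two facts that we use below:

- if $\gamma$ solves $(*)$, then $\mu'_v\gamma$ solves $E_v$;
- if $\delta$ solves $E_v$, then $\delta=\mu'_v\delta$ and $\delta$ solves $(*)$.

**Theorem 1 (Algebraicity).** *Every principal invariant consists of algebraic atoms, whether or not its skeleton is regular.*

*Proof.* Let $W_v$ be the finite set of variables of the clause at $v$ and of $L_{v1},\dots,L_{vm}$. Let $\gamma_v$ be a most general unifier of $(*)$ involving only $W_v$. By the two facts above, $\mu'_v\gamma_v$ is a most general solution of $E_v$, so it equals $\mu_v$ up to renaming. This has two consequences.

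(a) Each term $x\mu_v$ with $x\in W_v$ has finitely many variables. Over all $v$ there are finitely many such terms up to renaming, because the clause and $(*)$ take finitely many forms.

(b) If a variable outside $W_v$ is fixed by $\mu'_v$, then $\mu_v$ maps it to a variable.

Introduce a symbol $F$ for each non-variable term in (a), with the variables of that term as parameters. Call a term *expressible* if it is the value of a finite term over variables, the signature and these symbols.

We claim that $o\mu_v$ is expressible for every occurrence $o$ at or below $v$. We use induction on its distance from $v$. If $o$ is at $v$, then $o\mu_v$ is built from the terms in (a). If $o$ is at or below $vi$, then $o\mu_v=(o\mu_{vi})\mu_v$. The term $o\mu_{vi}$ is expressible by induction. Its variables are fixed by $\mu'_v$, so by (a) and (b) $\mu_v$ replaces them with expressible terms. This proves the claim.

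By Lemma 1, each $F$ denotes a term of the form $f(o_1\mu_v,\dots,o_n\mu_v)$. Replacing the arguments by their expressions gives an equation for $F$. It mentions only parameters of $F$, since every variable of an expression occurs in its value. These equations form a scheme, and the intended terms are its unique solution. Hence every $L_v=H^v\mu_v$ is algebraic. ∎

### 3.2 Operational Semantics

**Definition 6 (Loop Linking).** Replace the loop detection rule of [17] by the following rule. If the selected atom has the same predicate as one of its ancestors, it may be deleted and *linked* to that ancestor. No unification is performed. A *linked refutation* is a derivation with this rule that ends in the empty goal.

The clauses and links of a linked refutation form a finite graph, which unfolds to a regular skeleton. Every solvable regular skeleton arises in this way: stop each branch at its first repeated state. A linked refutation is only a candidate proof, since its skeleton has still to be solved.

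To solve it, we read bindings off finite pieces of the skeleton and then test whether they satisfy all the equations.

**Definition 7 (Bindings of Depth $d$).** For $d\in\mathbb N\cup\{\infty\}$, let $\approx_v^d$ be the closure of those equations of $E_v$ whose sides lie at most $d$ levels below $v$.

Suppose that a variable $x$ is not least in its $\approx_v^d$-class for some $v$. Any such $v$ is the node of $x$ or an ancestor at most $d$ levels above it. Take the lowest such $v$. We say that $x$ is *bound at $v$*, and write $b_d(x)$ for the least member of that class. If there is no such $v$, then $x$ is *free*. Define the term $[o]_d$ by
$$[f(o_1,\dots,o_n)]_d=f([o_1]_d,\dots,[o_n]_d),\qquad [x]_d=\begin{cases}[b_d(x)]_d&\text{if $x$ is bound,}\\ x&\text{if $x$ is free.}\end{cases}$$
The depth $d$ is *sufficient* if $[B_i^v]_d=[H^{vi}]_d$ for all $v$ and $i$.

Since $b_d(x)<x$, every chain of bindings ends in a rigid occurrence or a free variable. So $[o]_d$ is well defined, even for an unsolvable skeleton.

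These terms may have infinitely many variables. In $\mathrm{Lang}(t)$ we therefore spell the variable $X^v$ as the letter $X$, followed by $v$ reversed and an end marker.

**Definition 8 (Algorithm Solve).** Given a regular skeleton, do the following for $d=1,2,\dots$

1. Compute $\approx_v^d$ for one node $v$ of each state. If there is a clash, *fail*.
2. Test whether $d$ is sufficient. If it is, *return* a DPDA for $\mathrm{Lang}([H^\varepsilon]_d)$.

Step 1 is a finite unification problem. Lemma 3 will show that step 2 is effective.

**Example 1.** Consider the goal $\leftarrow q(a,W)$ and the clause
$$q(X,f(X,Y))\leftarrow q(X,Z),\,q(Z,Y).$$
Link both body atoms to their parent. At depth 1 the root binds $X^1$ to $a$ and $W$ to $f(X,Y)^1$. Every other node $v$ binds
$$X^{v1}\mapsto X^v,\qquad Z^v,\,X^{v2}\mapsto f(X,Y)^{v1},\qquad Y^v\mapsto f(X,Y)^{v2}.$$
This depth is sufficient. The answer is $W=F(a)$, where $F(x)=f(x,F(F(x)))$. It has the distinct sub-terms $F^n(a)$, so it is irrational. It is also the only answer in the greatest model, so loop detection finds none.

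**Example 2.** Consider the goal $\leftarrow\mathit{from}(A,S),\,\mathit{two}(0,S)$ and the clauses
$$\mathit{from}(X,[X|Y])\leftarrow\mathit{from}(s(X),Y),\qquad \mathit{two}(X,[X,s(X)|Y])\leftarrow\mathit{two}(s(s(X)),Y).$$
Depth 1 gives $A=0$ and $S=[0,s(0),\dots]$. Here unification compares two streams for ever, at nodes that lie further and further apart. The sufficiency test settles all these comparisons at once.

### 3.3 Soundness and Completeness Proof

**Theorem 2 (Soundness and Completeness).** *Let a regular skeleton of any program be given.*

1. *Solve fails if and only if the skeleton is unsolvable.*
2. *Solve returns if and only if the skeleton is solvable and finitary.*
3. *If Solve returns, its automaton accepts $\mathrm{Lang}(L)$, where $L$ is the limit of the skeleton.*

We need three lemmas. The first makes the test effective, the second shows that passing the test gives the limit, and the third relates bindings to finitary nodes.

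**Lemma 3 (Effectiveness).** *For a regular skeleton and finite $d$, one can construct a DPDA for $\mathrm{Lang}([H^\varepsilon]_d)$ and decide whether $d$ is sufficient.*

*Proof.* Represent an occurrence $t^v$ by keeping $t$ in the finite control and the path to $v$ on the stack. Each stack entry holds the state of a node and its index as a child.

The top $d+1$ entries determine whether a variable $x$ is bound, and they determine $b_d(x)$ relative to the node at which it is bound. This information is a finite table, computed from the closures of step 1. Passing to $b_d(x)$ replaces at most $d$ entries by at most $d$ others. So the automaton can follow a chain of bindings by deterministic silent moves, and these moves terminate.

At a rigid occurrence, the automaton either reads an index and moves to that argument, or reads the top symbol and accepts. At a free variable, it checks the spelling of that variable against the input by popping its stack. Started at $o$, it thus accepts $\mathrm{Lang}([o]_d)$.

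Now build two automata that first read a word $v\#i$ and push the path to $v$, rejecting unless $vi$ is a node. The first continues from $B_i^v$ and the second from $H^{vi}$. They are equivalent exactly when $d$ is sufficient, and this is decidable by (F2). ∎

**Lemma 4 (Exactness).** *If $d$ is sufficient, then the skeleton is solvable and $[o]_d=o\mu_\varepsilon$ for every occurrence $o$. If the skeleton is solvable, then $\infty$ is sufficient.*

*Proof.* Write $\approx$ for $\approx_\varepsilon^\infty$. Every binding satisfies $b_d(x)\approx x$. Consider the condition

(†) the skeleton is solvable, and every variable that is free at depth $d$ is least in its $\approx$-class.

Assume (†). The chain of bindings from $o$ ends in some $o'\approx o$. If $o'$ is a free variable, then $[o]_d=o'=o\mu_\varepsilon$. If $o'=f(o_1,\dots,o_n)$, then
$$[o]_d=f([o_1]_d,\dots,[o_n]_d)\quad\text{and}\quad o\mu_\varepsilon=f(o_1\mu_\varepsilon,\dots,o_n\mu_\varepsilon).$$
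By induction the two terms agree to every depth, so $[o]_d=o\mu_\varepsilon$. In particular, $d$ is sufficient.

For a solvable skeleton and $d=\infty$, (†) holds by the definition of a free variable. This proves the second claim.

It remains to derive (†) when $d$ is sufficient. In that case $x\mapsto[x]_d$ solves $E_\varepsilon$. Let $x$ be free, and let $o$ be least in its $\approx$-class. By Lemma 1, $[o]_d=[x]_d=x$. So the chain of bindings from $o$ ends in $x$. Chains decrease, so $x\le o$ and therefore $x=o$. ∎

**Lemma 5 (Finite Binding).** *A node $v$ of a solvable skeleton is finitary if and only if finitely many variables are bound at $v$ at depth $\infty$.*

*Proof.* The relations $\approx_w^\infty$ grow as $w$ moves towards the root. So the variables bound at $v$ are exactly those fixed by $\mu'_v$ and moved by $\mu_v$. If there are finitely many, the restriction of $\mu_v$ to them is a unifier of $(*)$ with finite domain.

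Conversely, let $\gamma$ solve $(*)$ with finite domain $D$. Then $\delta=\mu'_v\gamma$ solves $E_v$. Let $x\notin D$ be bound at $v$, and put $y=b_\infty(x)$. Then $y\delta=x\delta=x$, so $y$ is a variable. It is least in its $\approx_v^\infty$-class, so it is fixed by $\mu'_v$. Hence $y\gamma=x\ne y$, and $x$ is the image under $\gamma$ of a member of $D$. So at most $2|D|$ variables are bound at $v$. ∎

*Proof of Theorem 2.* Lemma 4 gives part 3. If the skeleton is unsolvable, then no depth is sufficient and some $\approx_\varepsilon^d$ with finite $d$ has a clash, so Solve fails. If it is solvable, no clash appears. This proves part 1.

Suppose that the skeleton is solvable and finitary. Nodes of the same state make the same bindings up to translation. By Lemma 5 there are therefore finitely many bindings at depth $\infty$, up to translation. Each follows from finitely many equations. So there is one finite $d$ such that
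$$x\approx_v^d b_\infty(x)\quad\text{whenever $x$ is bound at $v$ at depth }\infty.$$
An occurrence that is least in its $\approx_w^\infty$-class is also least in its $\approx_w^d$-class. Hence at depth $d$ the same variables are bound, at the same nodes and to the same occurrences. Thus $[o]_d=[o]_\infty$ for all $o$. By Lemma 4, $d$ is sufficient, and Solve returns.

Conversely, suppose that a finite $d$ is sufficient, and let $x$ be bound at $v$ at depth $\infty$. Then $[x]_d=x\mu_\varepsilon\ne x$. So at depth $d$ the variable $x$ is bound at some node $w$, which is at most $d$ levels above it. Then $x$ is not least in its $\approx_w^\infty$-class either, so $v$ is at or below $w$. Thus every variable bound at $v$ lies at most $d$ levels below $v$. By Lemma 5, the skeleton is finitary. ∎

**Corollary 1 (Productivity).** *Given a solvable, finitary, regular skeleton, one can decide whether its limit is infinite and whether it is ground. If the limit is ground, one can decide whether it is rational. If the limits of the skeleton form a principal invariant, one can compute a scheme for it.*

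*Proof.* The limit $L$ is infinite exactly when $\mathrm{Lang}(L)$ is infinite, and it is ground exactly when no word of $\mathrm{Lang}(L)$ spells a variable. Both tests are decidable for context-free languages. A ground $L$ is rational exactly when $\mathrm{Lang}(L)$ is regular, which is decidable for DPDAs [24].

For the last claim, run Solve on the subtree at each state; the form of the root clause plays no part in Theorem 2. The results are algebraic by Theorem 1. So schemes for them can be found by enumeration, comparing each candidate by (F1) and (F2). ∎

**Corollary 2 (Proof Search).** *For any program and goal, one can enumerate exactly the limits of the fair derivations with a regular finitary skeleton. The existence of a productive derivation of this kind is semi-decidable.*

*Proof.* Enumerate the linked refutations and interleave the runs of Solve on their skeletons. Then apply Lemma 2, Theorem 2 and Corollary 1. ∎

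### 3.4 Scope of the Algorithm

**Proposition 1.** *A node $v$ of a solvable regular skeleton is finitary in each of the following cases.*

*(a) The limits at its children have finitely many variables.*

*(b) No variable occurs twice in the body of its clause.*

*(c) Some proper descendant $w$ has the same state, and the subtree at $w$ contains all but finitely many nodes of the subtree at $v$.*

*Proof.* (a) Restrict $\mu_v$ to the variables of $(*)$.

(b) Visit the finitely many non-variable positions of the $B_i^v$, from the top down. If $B_i^v$ has the symbol $f$ where the current instance of $L_{vi}$ has a variable, bind that variable to $f$ applied to fresh variables. Every solution of $(*)$ extends to satisfy these bindings, so no clash occurs. Finally, bind each body variable to the sub-term facing its only occurrence. The result is a unifier with finite domain.

(c) Let $x\mapsto x^+$ be the translation from $v$ to $w$. The variables at or below $v$ split into finitely many sequences $x,x^+,x^{++},\dots$ If $x$ is not least for $\approx_v^\infty$, then $x^+$ is not least for $\approx_w^\infty$. So $x^+$ is bound strictly below $v$, and it is not least for $\approx_v^\infty$ either. Hence each sequence has at most one member bound at $v$, and Lemma 5 applies. ∎

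Solve is therefore a total decision procedure on regular skeletons when all function symbols have arity at most one. It is also total when no variable is repeated within a clause body or within the goal.

The next proposition is a converse to Theorem 1.

**Proposition 2.** *From a scheme one can construct a program with one predicate $p_F$ and one clause for each symbol $F$, such that the tree of clauses generated from $p_F$ is solvable, with limit $p_F(\vec x,F(\vec x))$ up to renaming.*

*Proof.* Start from the head $p_F(\vec x,r)$, where $r$ is the right side of the equation for $F$. Repeatedly replace an innermost sub-term $G(\vec s)$, with $G$ a scheme symbol, by a fresh variable $Y$, and add $p_G(\vec s,Y)$ to the body.

Giving each variable its intended value, from the root downwards, yields a solution with root atom $p_F(\vec x,F(\vec x))$.

Now take any solution. We show by induction on $k$ that, in each of its atoms $p_G(\vec s,t)$, the terms $t$ and $G(\vec s)$ agree to depth $k$. If this holds for $k$, then in each clause the variables $Y$, taken innermost first, agree with their intended values to depth $k$. The symbol at the top of $r$ gives agreement to depth $k+1$. So every root atom is an instance of $p_F(\vec x,F(\vec x))$. ∎

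*Remark.* Every algebraic term thus occurs in a principal invariant. A finite set of equations between algebraic terms can be written as a goal over such a program, with the extra fact $\mathit{eq}(X,X)$. Solve halts on its skeleton by Proposition 1(a). By (F1), any algorithm satisfying Theorem 2 therefore decides DPDA equivalence, so the use of (F2) cannot be avoided.

*Remark.* It is also decidable whether a finite set of algebraic atoms is an invariant. For each member, freeze its variables and try to unify it with a clause head, while unifying the body atoms with renamed members. By Theorem 1, a search through algebraic invariants then proves every goal that has a principal invariant, even if its skeleton is irregular. This search does not certify productivity.

## 4 Negative Results

Both results of this section use the following program. Let $M$ be a monoid with generators $1,\dots,k$ and relations $l_j=r_j$ $(1\le j\le n)$ between non-empty words. Let $g$ have arguments numbered $0,\dots,k$, and call argument $0$ the *label*. For a non-empty word $w$, let $c_w[Y,Z]$ be the smallest term over $g$ with root label $Y$, with $Z$ at position $w$, and with fresh variables elsewhere. Writing $t$ for $g(Y,X_1,\dots,X_k)$, the program $P_M$ is
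$$\begin{aligned}p(t)&\leftarrow p(X_1),\dots,p(X_k),\ \mathit{rel}_1(t,t),\dots,\mathit{rel}_n(t,t)\\ \mathit{rel}_j(c_{l_j}[Y,Z],\,c_{r_j}[Y',Z])&\leftarrow\qquad(1\le j\le n).\end{aligned}$$
In the greatest model, $p$ holds of a ground term exactly when the term has $g$ at all positions in $\{1,\dots,k\}^*$, and has equal sub-terms at positions that are equal in $M$.

### 4.1 The Occurs Check

Theorem 2 depends on working over rational terms.

**Proposition 3.** *It is not semi-decidable whether the fair derivations following a regular skeleton pass the occurs check. This holds even for solvable skeletons with a principal invariant and a ground limit.*

*Proof.* Take a finitely presented semigroup $S$ over an alphabet $A$ with undecidable word problem [19]. Inequality in $S$ is not semi-decidable. Given $x,y\in A^+$, let $M$ have generators $A\cup\{\square,\triangleright,\triangleleft\}$ and these relations:

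- $l\,\square^{|r|}=r\,\square^{|l|}$ for each relation $l=r$ of $S$;
- $a\,\square=\square\,a$ for $a\in A\cup\{\triangleleft\}$;
- $\triangleright x\triangleleft\square^{|y|}=\triangleright y\triangleleft\square^{|x|+1}$.

Replace $Y$ by the constant $0$ in the first clause of $P_M$, and take the goal $\leftarrow p(X)$. Its skeleton is solvable. The limits are the facts and the atoms $p(t)$ and $\mathit{ans}(t)$, where $t=g(0,t,\dots,t)$.

Suppose that $x=y$ in $S$. Then $x\square^{|y|+N}=y\square^{|x|+N}$ in $M$ for large $N$. So $u=u\square$ in $M$, where $u=\triangleright y\triangleleft\square^{|x|+N}$. Finitely many equations then force a term to equal one of its proper sub-terms, and the occurs check fails.

Suppose that $x\ne y$ in $S$. Define the weight of a word as its length plus the number of its factors $\triangleright w\triangleleft$ in which $w\in(A\cup\{\square\})^*$ equals $x$ in $S$ once $\square$ is erased. All relations preserve weight, and appending a letter increases it. Put $t_u=g(0,t_{u1},\dots,t_{uk})$ if $u$ has weight below $N$, and $t_u=0$ otherwise. These terms are finite and depend only on the value of $u$ in $M$. For large $N$, the atoms $p(t_u)$ give a solution of any prescribed finite subset of $E_\varepsilon$. So the occurs check never fails. ∎

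### 4.2 Invariants That Are Not Principal

A goal with a ground invariant always has a rational one, since the invariant solves a finite set of equations between finite terms. After Theorem 1, one might expect that a goal with an invariant always has an algebraic one. This is false. Call a term *computable* if its symbol at a given position can be computed.

**Theorem 3 (Non-computable Invariants).** *There are a program and a goal that has an invariant in the sense of Definition 4, such that in every invariant for the goal the $\mathit{ans}$ atoms are non-computable. Moreover, given a program and a goal, the existence of an invariant for the goal is not semi-decidable.*

Let $M$ be the free commutative monoid on eight generators. If $p(t)$ holds in $P_M$, write $t(\vec n)$ for the label at any word with letter counts $\vec n\in\mathbb N^8$. A *numeral* is a term $s^j(0)$. The proof rests on the fact that a finite invariant forces the numerals inside these labels to grow linearly.

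**Lemma 6 (Affine Growth).** *Let $p(t)$ be a ground instance of a member of an invariant, in a program that defines $p$ as $P_M$ does. There is $\pi\ge1$ such that the following holds for every position $u$. Over the vectors $\vec n$ whose entries are multiples of $\pi$ and at least $\pi(|u|+3)$, either $t(\vec n)$ never has a numeral at $u$, or it always has one, whose value is an affine function of $\vec n$ with non-negative slopes.*

*Proof.* Let $p(t_a)$ range over the members of the invariant with predicate $p$. For each $a$ and generator $i$, fix $a'$ and $\sigma$ with $t_a|_i=t_{a'}\sigma$. Choose $\pi$ so that, for each $i$, the $\pi$-th iterate of $a\mapsto a'$ is idempotent. Then for $m\ge1$,
$$t_a|_{i^{\pi m}}=t_b\,\tau^{m-1}\eta,$$
where $b,\tau,\eta$ depend only on $a$ and $i$, and $\tau$ maps the variables of $t_b$ to terms over those variables.

Each $\tau$ defines two partial maps on this finite set of variables. The first sends $x$ to $x'$ if $x\tau=x'$. The second sends $x$ to $x'$ if $x\tau=s^j(x')$ for some $j\ge0$. The maps of a power of $\tau$ are the powers of these maps. So after replacing $\pi$ by a multiple, we may assume that all of them are idempotent. Following the generators in order gives
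$$t(\pi m_1,\dots,\pi m_8)=y\,\tau_8^{m_8-1}\eta_8\cdots\tau_1^{m_1-1}\eta_1,$$
with a fixed term $y$ and fixed substitutions.

Read this term by following $u$ and then counting symbols $s$ until $0$ is met. Start in $y$, and on meeting a variable continue in its image under the next substitution. The reading fails if the position is missing, or if the counting meets another symbol or never stops.

Consider a block $\tau^m$ with $m\ge|u|+2$, entered at a given variable with a given unread suffix of $u$. While the suffix is non-empty, each application of $\tau$ ends the reading, shortens the suffix, or maps the variable to a variable. In the last case nothing changes for the rest of the block, by idempotence. Once the suffix is empty, the next application either ends the reading or leads to a variable $x'$ with $x'\tau=s^j(x')$. Each further application then adds $j$ to the count.

So the outcome of the block (failure, completion, or the variable and suffix at its exit) does not depend on $m$. Its contribution to the count is affine in $m$, with non-negative slope. Applying this to the eight blocks in turn proves the lemma. ∎

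*Proof of Theorem 3.* Let $\Gamma=\Delta\cup\{\#,a\}$ be an alphabet, with $\#,a\notin\Delta$. Let $K_1,\dots,K_4\subseteq\Gamma^*$ be deterministic context-free languages, to be chosen at the end. We write $[w\in K]$ for $1$ if $w\in K$ and $0$ otherwise.

**The program.** Let $h$ have a label and one further argument for each letter of $\Gamma$. A *table* has $h$ at every position $w\in\Gamma^*$, and its *entry* at $w$ is the label there. For a deterministic context-free $K$, let $T_K(N_0,N_1)$ be the table with entry $N_{[w\in K]}$ at $w$. It is algebraic by (F1). Proposition 2 gives a predicate $\mathit{tab}_K$ with a principal invariant containing $\mathit{tab}_K(N_0,N_1,T_K(N_0,N_1))$. In the greatest model, $\mathit{tab}_K$ holds only of instances of this atom.

For $J\subseteq\{1,\dots,8\}$, let $\vec e_J$ have entries $2$ on $J$ and $1$ elsewhere. Let $c_J$ be $c_w$ for some word $w$ with letter counts $\vec e_J$. Consider seven triples $(J,\alpha,K)$:
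$$(\emptyset,4,\emptyset),\qquad(\{j\},4,K_j)\ \ (1\le j\le4),\qquad(\{5,6\},5,\emptyset),\qquad(\{1,2,6,7\},6,\emptyset).$$
The program consists of $P_M$, the clauses for the predicates $\mathit{tab}_K$, and
$$\begin{aligned}\mathit{line}_J(c_J[Y,Z],N_0,N_1)&\leftarrow\mathit{tab}_K(N_0,N_1,Y),\ \mathit{line}_J(Z,s^{\alpha}(N_0),s^{\alpha+1}(N_1))\\ \mathit{shift}(c_{\{5\}}[Y,Z])&\leftarrow\mathit{same}(Y,Y),\ \mathit{shift}(Z)\\ \mathit{same}(Y,h(\dots))&\leftarrow\end{aligned}$$
There is one $\mathit{line}_J$ clause for each triple. In the last clause, $h$ has $Y$ at the arguments indexed by $\Delta$ and fresh variables elsewhere. The goal consists of $p(X)$, $\mathit{shift}(X)$ and the seven atoms $\mathit{line}_J(X,0,0)$.

We relate its invariants to functions $z:\Gamma^*\to\mathbb Q_{\ge0}^8$ that satisfy, for all $w$,
$$\vec e_J\cdot z(w)=\alpha+[w\in K]\ \text{ for each triple},\qquad z_5(\delta w)=z_5(w)\ \text{ for }\delta\in\Delta.\tag{1}$$
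The first triple says that the entries of $z(w)$ sum to $4$. So the seven equations are equivalent to
$$z_j=[w\in K_j]\ \ (j\le4),\qquad z_5+z_6=1,\qquad z_1+z_2+z_6+z_7=2,\qquad z_3+z_4+z_5+z_8=2.\tag{2}$$

**An integer solution gives an invariant.** Such a solution takes finitely many values $\vec r$. Take a variable $x_{\vec r}$ for each, and let $D$ be the table with entry $x_{z(w)}$ at $w$. Let $\sigma_{\vec n}$ map $x_{\vec r}$ to $s^{\vec n\cdot\vec r}(x_{\vec r})$. Let $R$ have $g$ at every word over the generators, with label $D\sigma_{\vec n}$ when the word has letter counts $\vec n$. The sub-term of $R$ at that word is then $R\sigma_{\vec n}$.

For each triple, let $\rho_J$ map $x_{\vec r}$ to $N_{\vec e_J\cdot\vec r-\alpha}$. Define $\rho_{\{5\}}$ in the same way with $\alpha=4$, so that it maps $x_{\vec r}$ to $N_{r_5}$. All these indices are $0$ or $1$, and in each case
$$R\sigma_{\vec e_J}\rho_J=R\rho_J\{N_0/s^\alpha(N_0),\ N_1/s^{\alpha+1}(N_1)\}.$$
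By (1), $D\rho_J=T_K(N_0,N_1)$ for each triple, and $D\rho_{\{5\}}$ equals its own sub-term at each $\delta\in\Delta$. These identities show that the following atoms form an invariant:

- $p(R)$, $\mathit{shift}(R\rho_{\{5\}})$ and the seven atoms $\mathit{line}_J(R\rho_J,N_0,N_1)$;
- the facts, and the principal invariants of the predicates $\mathit{tab}_K$;
- $\mathit{ans}(R_0)$, where $R_0$ is $R$ with all variables replaced by $0$.

**An invariant gives a solution.** Take an $\mathit{ans}$ atom of any invariant and replace its variables by $0$, obtaining $\mathit{ans}(t)$. Then Lemma 6 applies to $p(t)$, and the goal atoms hold of $t$ in the greatest model. So for each triple and each $n$, the entry of $t(n\vec e_J)$ at $w$ is the numeral for $n(\alpha+[w\in K])$. Also, $t(n\vec e_{\{5\}})$ equals its own sub-term at each $\delta\in\Delta$.

Apply Lemma 6 to the position of the entry at $w$. The triple with $J=\emptyset$ shows that the second alternative holds. Let $z(w)$ be the vector of slopes. Comparing slopes along the lines $n\vec e_J$ gives the seven equations. The line $n\vec e_{\{5\}}$ then gives $z_5(\delta w)=z_5(w)$. So $z$ solves (1).

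Each slope is the difference of two numerals at known positions of $t$, divided by $\pi$. Hence $z$ is computable if the $\mathit{ans}$ atom is.

**Choice of the languages.** Take disjoint recursively enumerable sets $U,U'\subseteq\mathbb N$ that no computable set separates. The usual encoding of halting computations [10] writes every second configuration in reverse and lets two automata check alternate steps. Listing the configurations from last to first, it gives deterministic context-free $K_1,\dots,K_4\subseteq\Delta^*\#a^*$ with
$$n\in U\iff K_1\cap K_2\cap\Delta^*\#a^n\ne\emptyset,\qquad n\in U'\iff K_3\cap K_4\cap\Delta^*\#a^n\ne\emptyset.$$

Put $z_5(w)=1$ if $w\in\Delta^*\#a^n$ for some $n\in U$, and $z_5(w)=0$ otherwise. Then (2) determines non-negative integers for the other entries, and (1) holds. So the goal has an invariant.

On the other hand, (2) forces $z_5=1$ on $K_1\cap K_2$ and $z_5=0$ on $K_3\cap K_4$. So for every solution of (1), the set $\{n\mid z_5(\#a^n)>0\}$ separates $U$ from $U'$. No solution is computable, and hence no $\mathit{ans}$ atom of an invariant is computable.

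For the last claim, take $K_3=K_4=\Gamma^*$ instead. Then (2) forces $z_5=0$ and $z_6=1$. So (1) has an integer solution if $K_1\cap K_2=\emptyset$, and no solution otherwise. The construction of the program is effective, and by the same encoding, disjointness of two deterministic context-free languages is not semi-decidable. ∎

## 5 Related Work and Conclusion

The closest work on productivity is that of Komendantskaya and Li [14]. They use resolution with the occurs check, restrict the program, and obtain regular answers. Theorem 2 restricts the derivation instead and obtains irrational answers. Neither result contains the other, and Proposition 3 shows that the difference over the occurs check is essential. Ancona and Dovier [1] show that no procedure is complete for the greatest model. Dagnino, Ancona and Zucca [5] prove loop detection complete for finite ground invariants.

Co-inductive uniform proofs [2] verify lemmas that contain fixed point terms. Heuristics for finding lemmas are given in [9] for finite terms and in [16] for non-periodic streams. For principal invariants of regular skeletons, Corollary 1 replaces such heuristics by an algorithm. Those systems also allow implications as lemmas, which Theorems 1 and 3 do not cover.

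Skeletons come from [6], and closure-based unification from [12]. Devienne's weighted graphs [7] describe the iteration of one binary clause and decide its halting for a linear goal, so that case of Proposition 1(c) is essentially known. For an arbitrary goal, halting of one binary clause with a linear body is undecidable, with or without the occurs check [8]. By Proposition 1(b), only the root can fail to be finitary there. So the hypothesis of Theorem 2 cannot be dropped even at one node.

Unification of *given* algebraic trees is considered in [4] and, for non-nested schemes, in [22]; we claim no novelty for it. In our setting the scheme is unknown and has to be found. Computing limits stands to loop detection much as polymorphic recursion stands to monomorphic recursion in type inference [11]. The associated problem of semi-unification over infinite terms has principal solutions and is undecidable [13]. The link between parameterised recursive definitions and DPDA equivalence goes back to [3, 23]. To our knowledge, the combination of local bindings with one global equivalence test, and the exact description of when it terminates, are new.

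For finitary regular derivations, the two aims of [17] are thus met by one algorithm: it computes the answer, rational or not, and productivity is decided from that answer. We have not implemented it and claim no bound on its running time. The main case left out is a consumer of unboundedly many unknown elements. For instance, the goal $\leftarrow\mathit{from}(0,S),\,\mathit{copy}(S,T)$ is not finitary at its root. Folding its two atoms into one predicate gives a clause with a linear body, to which Solve applies. It would be useful to know for which programs such folding always succeeds.

## References

1. D. Ancona & A. Dovier (2015): *A Theoretical Perspective of Coinductive Logic Programming.* Fundamenta Informaticae 140.
2. H. Basold, E. Komendantskaya & Y. Li (2019): *Coinduction in Uniform: Foundations for Corecursive Proof Search with Horn Clauses.* ESOP. arXiv:1811.07644.
3. B. Courcelle (1978): *A Representation of Trees by Languages I, II.* Theoretical Computer Science 6 and 7.
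4. B. Courcelle (1983): *Fundamental Properties of Infinite Trees.* Theoretical Computer Science 25.
5. F. Dagnino, D. Ancona & E. Zucca (2020): *Flexible Coinductive Logic Programming.* TPLP 20. arXiv:2008.02140.
6. P. Deransart & J. Małuszyński (1993): *A Grammatical View of Logic Programming.* MIT Press.
7. P. Devienne (1990): *Weighted Graphs: A Tool for Studying the Halting Problem and Time Complexity in Term Rewriting Systems and Logic Programming.* Theoretical Computer Science 75.
8. P. Devienne, P. Lebègue & J.-C. Routier (1993): *Halting Problem of One Binary Horn Clause is Undecidable.* STACS.
9. P. Fu, E. Komendantskaya, T. Schrijvers & A. Pond (2016): *Proof Relevant Corecursive Resolution.* FLOPS.
10. J. Hartmanis (1967): *Context-free Languages and Turing Machine Computations.* Proc. Symposia in Applied Mathematics 19.
11. F. Henglein (1993): *Type Inference with Polymorphic Recursion.* ACM TOPLAS 15.
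12. G. Huet (1976): *Résolution d'équations dans des langages d'ordre 1, 2, …, ω.* Thèse d'État, Université Paris VII.
13. S. Jahama & A. J. Kfoury (1993): *A General Theory of Semi-Unification.* Technical report, Boston University.
14. E. Komendantskaya & Y. Li (2017): *Productive Corecursion in Logic Programming.* TPLP 17. arXiv:1707.01541.
15. E. Komendantskaya & Y. Li (2018): *Towards Coinductive Theory Exploration in Horn Clause Logic: Position Paper.* arXiv:1809.04771.
16. E. Komendantskaya, D. Rozplokhas & H. Basold (2020): *The New Normal: We Cannot Eliminate Cuts in Coinductive Calculi, But We Can Explore Them.* TPLP 20. arXiv:2008.03714.
17. Y. Li (2017): *Structural Resolution with Co-inductive Loop Detection.* arXiv:1703.08336.
18. J. W. Lloyd (1987): *Foundations of Logic Programming*, 2nd edition. Springer.
19. E. L. Post (1947): *Recursive Unsolvability of a Problem of Thue.* Journal of Symbolic Logic 12.
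20. G. Sénizergues (2001): *L(A) = L(B)? Decidability Results from Complete Formal Systems.* Theoretical Computer Science 251.
21. L. Simon, A. Mallya, A. Bansal & G. Gupta (2006): *Coinductive Logic Programming.* ICLP.
22. G. Smolka & T. Tebbi (2013): *Unification Modulo Nonnested Recursion Schemes via Anchored Semi-Unification.* RTA.
23. M. Solomon (1978): *Type Definitions with Parameters.* POPL.
24. R. E. Stearns (1967): *A Regularity Test for Pushdown Machines.* Information and Control 11.
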